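\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\HD}{HD}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}

\title[Double points under linear perturbations]
{Optimal Hausdorff estimates for double points under linear perturbations
and their applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Compose an injective $C^r$ immersion of an $n$-manifold into $\R^m$ with a
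linearly perturbed $C^r$ mapping into $\R^\ell$, where $r\geq2$ and
$\ell\leq2n$. We show that the largest possible Hausdorff dimension of the set
of perturbations giving a non-transverse double point is
$m\ell-1+\min\{1,\theta\}$, where $\theta=\min\{\ell,2n-\ell+1\}/r$ for
$\ell\geq2$ and $\theta=2/(2r-1)$ for $\ell=1$. We also give applications to
normal crossings.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A parametric transversality theorem says that the bad members of a family of
mappings are rare. In Mather's theorem on generic projections \cite{Mather},
the family consists of the compositions of a $C^\infty$ embedding
$f:X\to\R^m$ with the elements $\pi$ of the space $\cL(\R^m,\R^\ell)$ of linear
mappings, and the bad members form a Lebesgue null set.

Ichiki \cite{IchikiC,IchikiG} considered the more general family
$(g+\pi)\circ f$, where $g$ is a given mapping into $\R^\ell$. In
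\cite{IchikiT}, he treated mappings of class $C^r$, with one theorem on
$1$-jets when $f$ is an immersion and another on multiple points when $f$ is
an injection. In \cite{IchikiR}, he replaced Lebesgue measure by Hausdorff
measures in the first theorem. He set the second aside, because it was unknown
whether the resulting exponents are optimal \cite[Remark~2.4~(6)]{IchikiR}.

The estimates for multiple points appeared later in \cite{IchikiM}. For double
points, with $n=\dim X$ and $\ell\leq2n$, they bound the Hausdorff dimension of
the bad set by
\begin{align}\label{eq:sard}
m\ell-1+\frac{2n-\ell+1}{r}.
\end{align}
Sharpness is shown there for $r=\infty$, and is left open for finite $r$
\cite[Remark~2.4~(4)]{IchikiM}.

In this paper, we find the optimal exponent for double points when $f$ is an
injective immersion and $r\geq2$. If $n<\ell\leq2n$, then \eqref{eq:sard}
cannot be improved. If $\ell\leq n$, however, Sard's theorem, from which
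\eqref{eq:sard} is derived, does not give the right answer. The fraction in
\eqref{eq:sard} has to be replaced by $\ell/r$ for $\ell\geq2$, and by
$2/(2r-1)$ for $\ell=1$. Neither depends on $n$. For instance, the slopes of
the bitangent lines to the graph of a $C^2$ function of one variable form a set
of dimension at most $2/3$, and this value occurs, whereas \eqref{eq:sard}
gives $1$.

As an application, for injective immersions and $\ell\leq n$, we show that
class $C^{\ell+1}$ suffices for almost every $(g+\pi)\circ f$ to have normal
crossings, however large $n$ is, and we obtain the optimal exponent for normal
crossings when $r\geq2\ell$. For arbitrary injections, we obtain the optimal
exponent for normal crossings when $\ell\leq2n$ and $m\geq n+\ell+3$. It grows
with $n$, so the immersion hypothesis is essential.

Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:prelim}
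collects the tools. The upper bound is proved in Section~\ref{sec:upper}, and
the examples attaining it are constructed in Section~\ref{sec:lower}. The
applications are given in Section~\ref{sec:appl}, with the longer proof
postponed to Section~\ref{sec:nc}.

\section{The main theorem}\label{sec:main}

Manifolds are second countable and have no boundary, and $r$ is a positive
integer. We write $\cH^s$ for $s$-dimensional Hausdorff measure and $\HD$ for
Hausdorff dimension. Throughout, $X$ is a $C^r$ manifold of dimension $n\geq1$,
$V$ is an open subset of $\R^m$, and $f:X\to V$ and $g:V\to\R^\ell$ are $C^r$
mappings. Set
\begin{align*}
\cL=\cL(\R^m,\R^\ell),\qquad D=\dim\cL=m\ell,\qquad
F_\pi=(g+\pi)\circ f\quad(\pi\in\cL).
\end{align*}

\begin{definition}
For $d\geq2$, let $X^{(d)}$ be the manifold of $d$-tuples of distinct points of
$X$, and let $\Delta_d=\{(y,\dots,y)\}\subset(\R^\ell)^d$. A $C^1$ mapping
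$F:X\to\R^\ell$ induces $F^{(d)}:X^{(d)}\to(\R^\ell)^d$. It has \emph{normal
crossings} if $F^{(d)}$ is transverse to $\Delta_d$ for all $d\geq2$. Set
\begin{align*}
\Sigma_d=\{\pi\in\cL\mid F_\pi^{(d)}\text{ is not transverse to }\Delta_d\}.
\end{align*}
\end{definition}

For an injection $f$, let $d_f\geq2$ be the largest $d$ such that any $d$
distinct points of $f(X)$ are affinely independent. The closest earlier result
is the following.

\begin{proposition}[{\cite[Theorem~2.3~(1)]{IchikiM}}]\label{prop:ichiki}
Let $f$ be injective, $2\leq d\leq d_f$ and $dn-(d-1)\ell\geq0$. Then
$\cH^s(\Sigma_d)=0$ for every $s\geq m\ell-1+(dn-(d-1)\ell+1)/r$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $r\geq2$, $n\leq m$ and $1\leq\ell\leq2n$. Set
\begin{align*}
\theta=\begin{cases}
2/(2r-1)&\text{if }\ell=1,\\
\ell/r&\text{if }2\leq\ell\leq n,\\
(2n-\ell+1)/r&\text{if }n<\ell\leq2n.
\end{cases}
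\end{align*}
\begin{enumerate}[\upshape(1)]
\item If $f$ is an injective immersion, then $\cH^s(\Sigma_2)=0$ for every
$s\geq m\ell-1+\theta$.
\item Let $f:\R^n\to\R^m$ be the standard inclusion. There is a $C^r$ mapping
$g:\R^m\to\R^\ell$ such that
\begin{align*}
\HD(\Sigma_2)=m\ell-1+\min\{1,\theta\},
\end{align*}
and such that $\Sigma_2$ has an interior point if $\theta>1$.
\end{enumerate}
\end{theorem}

\begin{remark}
We record some consequences of Theorem~\ref{thm:main}.
\begin{enumerate}[(1)]
\item For $d=2$ and $n<\ell\leq2n$, Proposition~\ref{prop:ichiki} is sharp.
This answers the question of \cite{IchikiM}. For $\ell\leq n$, we have
$\theta<(2n-\ell+1)/r$.
\item Let $2\leq\ell\leq2n$ and $r\geq2$. The set $\Sigma_2$ is Lebesgue null
for all injective immersions $f$ and all $g$ if and only if
$r\geq\min\{\ell,2n-\ell+1\}$.
\item The exponent is also optimal in Mather's setting $g=0$, provided that
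$m\geq n+\ell$. Indeed, take the example $g_0:\R^n\to\R^\ell$ for $m=n$ and, as
in \cite{IchikiG}, pass to the embedding $f(x)=(x,g_0(x),0)$. For invertible
$B$, the projection $\pi=(BA,B,*)$ satisfies $\pi\circ f=B\circ(g_0+A)$.
\item For $\ell=1$, we have $\pi\in\Sigma_2$ exactly when two critical points of
$F_\pi$ have the same value. The exponent $m-1+1/(r-\frac12)$ for this
degeneracy is smaller than the sharp exponent $m-1+1/(r-1)$ for degenerate
critical points in \cite[Theorem~5.2]{IchikiR}.
\end{enumerate}
\end{remark}

\section{Preliminaries for the proof of the main theorem}\label{sec:prelim}

For the upper bound, we use the quantitative Sard theorem for polynomials.

\begin{theorem}[\cite{Yomdin}; see also {\cite[Chapter~7]{YC}}]\label{thm:yomdin}
Let $P:\R^N\to\R^q$ be a polynomial mapping of degree at most $k$, let
$v=\min\{N,q\}$, and let $\lambda_1\geq\dots\geq\lambda_v>0$. Let $E$ be a
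subset of a ball of radius $R$, on which the $i$-th largest singular value of
$dP$ is at most $\lambda_i$ for each $i$. For every $\delta>0$, the set $P(E)$
is covered by
\begin{align*}
C(N,q,k)\sum_{i=0}^v\lambda_1\cdots\lambda_i(R/\delta)^i
\end{align*}
balls of radius $\delta$. The term with $i=0$ is $1$.
\end{theorem}

For the examples, we use a special case of Whitney's extension theorem.

\begin{theorem}[\cite{Whitney34}]\label{thm:whitney}
Let $E\subset\R^N$ be compact, and let $L_x$ $(x\in E)$ be affine functions such
that
\begin{align*}
|L_x(y)-L_y(y)|=o(\|x-y\|^r),\qquad\|dL_x-dL_y\|=o(\|x-y\|^{r-1})
\end{align*}
uniformly for $x,y\in E$ as $\|x-y\|\to0$. Then some $C^r$ function on $\R^N$
has the same $1$-jet as $L_x$ at every $x\in E$.
\end{theorem}

We also use the \emph{slicing inequality}, a consequence of
\cite[2.10.25]{Federer}: if $A\subset\R^{D-1}\times\R$ has fibers of Hausdorff
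dimension at least $a>0$ over a subset of $\R^{D-1}$ of positive outer Lebesgue
measure, then $\HD(A)\geq D-1+a$.

The applications need one more tool. The device of enclosing a zero set in a
manifold goes back to \cite{Mather}.

\begin{lemma}\label{lem:sard}
Let $k,e$ be positive integers, $M$ a $C^k$ manifold, and $h:M\to\R^N$ and
$\Pi:M\to\R^D$ mappings of class $C^k$. Let $E$ be the set of $z\in h^{-1}(0)$
such that
\begin{align*}
\dim\ker dh_z\leq D-1+e\quad\text{and}\quad d\Pi_z(\ker dh_z)\neq\R^D.
\end{align*}
Then $\cH^{D-1+e/k}(\Pi(E))=0$.
\end{lemma}

\begin{proof}
For each set $J$ of components of $h$, the points at which these components
vanish and have independent differentials form a $C^k$ manifold $M_J$. Every
$z\in E$ lies in some $M_J$ with $T_zM_J=\ker dh_z$. Thus it suffices to know
that, for a $C^k$ mapping on a manifold of dimension at most $D-1+e$, the points
of rank at most $D-1$ have $\cH^{D-1+e/k}$-null image. This is
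\cite[3.4.3]{Federer}, and is trivial if the dimension is less than $D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}~(1)}\label{sec:upper}

The case $\ell>n$ is contained in Proposition~\ref{prop:ichiki}, so let
$\ell\leq n$. Since $r\geq2$, we have
\begin{align}\label{eq:max}
\theta=\max\Bigl\{\frac{\ell}{r},\ \frac{\ell+1}{2r-1}\Bigr\}.
\end{align}
The two terms will come from two kinds of double points.

\subsection{Localization}
We have $\pi\in\Sigma_2$ if and only if there are $x=(x_1,x_2)\in X^{(2)}$ and a
non-zero row vector $w\in(\R^\ell)^*$ such that
\begin{align}\label{eq:tangency}
F_\pi(x_1)=F_\pi(x_2),\qquad w\,dF_\pi(x_1)=0,\qquad w\,dF_\pi(x_2)=0.
\end{align}
After permuting the coordinates of $\R^\ell$, it is enough to consider
$w=(1,w')$ with $w'\in\R^{\ell-1}$. We call such a solution $(x,w',\pi)$ a
\emph{tangency}. It is of the \emph{first kind} if the Hessian of $wF_\pi$ has
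corank less than $\ell$ at $x_1$ or at $x_2$, and of the \emph{second kind}
otherwise. Fix a tangency, and let $\cT$ be the set of tangencies of the same
kind in a sufficiently small neighborhood of it. By second countability, it
suffices to estimate the projection $\Pi(\cT)$ of $\cT$ to $\cL$. We work in
charts, all variables stay in compact sets, and $C$ denotes constants that do
not depend on the scales below.

Set $q=m+\ell-1$, $a=w\pi$ and $\nu=(w',a)\in\R^q$. As $f$ is an immersion,
\begin{align*}
\Lambda=\{(y,w',a)\in X\times\R^q\mid d(w\,g\circ f+af)_y=0\}
\end{align*}
is a $C^{r-1}$ manifold of dimension $q$. Let $\gamma:\Lambda\to\R^q$ be the
projection. For a tangency, $(x_i,\nu)$ lies in $\Lambda$, and the kernel of
$d\gamma$ there is the kernel of the Hessian of $wF_\pi$ at $x_i$.

Set $p(x)=f(x_1)-f(x_2)$ and $G(x)=g(f(x_1))-g(f(x_2))$. As $f$ is injective, we
may assume that the first component $p_1$ of $p$ is bounded away from zero. Let
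$\pi'$ consist of the last $\ell-1$ rows of $\pi$. On $\cT$, we have the
following.
\begin{enumerate}[(a)]
\item The first row of $\pi$ is $a-w'\pi'$.
\item The first column of $\pi'$ is a Lipschitz function of $x$ and the other
columns of $\pi'$, since $G(x)+\pi p(x)=0$.
\end{enumerate}
Next, write $\pi=(t,\sigma)$, where $t$ is the $(1,1)$-entry and
$\sigma\in\R^{D-1}$ consists of the other entries. Define $R_\sigma$ by
\begin{align*}
w\bigl(G(x)+\pi p(x)\bigr)=p_1(x)\bigl(t-R_\sigma(x,w')\bigr).
\end{align*}
It is a polynomial in $(\sigma,w')$ whose coefficients are $C^r$ functions of
$x$. At a tangency, the left-hand side and its derivatives in $(x,w')$ vanish.
Hence
\begin{align}\label{eq:crit}
t=R_\sigma(x,w'),\qquad dR_\sigma(x,w')=0\qquad\text{on }\cT.
\end{align}

For small $\rho>0$, choose $\eps=\eps(\rho)\in(0,1]$, tending to $0$ with
$\rho$, that bounds the oscillation on cubes of side $\rho$ of the $r$-th
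derivatives of these coefficients and of the $(r-1)$-th derivatives of
$\gamma$. Set
\begin{align*}
\eta=\eps\rho^{r-1},\qquad\delta=\eps\rho^r,
\end{align*}
so that $\delta\leq\eta\leq\rho$. A \emph{$\rho$-cube} is a cube of the standard
grid of mesh $\rho$.

\begin{lemma}\label{lem:wall}
Let $Q_1,Q_2$ be $\rho$-cubes, and let $B\subset\cL$ be a ball of radius
$b\in[\delta,1]$. The set of $\pi\in B$ that occur in an element of $\cT$ with
$x\in Q_1\times Q_2$ is covered by $C(b/\delta)^{D-1}$ balls of radius $\delta$.
\end{lemma}

\begin{proof}
We use polynomial approximation as in \cite{Yomdin}. The relevant $\sigma$ are
covered by $C(b/\delta)^{D-1}$ balls of radius $\delta$. Let $\sigma_0$ be the
center of one of them. Let $P$ be the Taylor polynomial of degree $r$ in $x$ of
$R_{\sigma_0}$ at the center $x^0$ of $Q_1\times Q_2$, regarded as a polynomial
in the bounded variables $((x-x^0)/\rho,w')$. If
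$\|\sigma-\sigma_0\|\leq\delta$, then $R_\sigma-P$ has $C^1$ norm at most
$C\delta$ in these variables. So \eqref{eq:crit} gives $|t-P|\leq C\delta$ and
$\|dP\|\leq C\delta$ at the tangency. By Theorem~\ref{thm:yomdin}, these values
of $t$ lie in $C$ intervals of length $\delta$.
\end{proof}

\subsection{Tangencies of the first kind}
Say that the Hessian at $x_2$ of the fixed tangency has rank at least
$n-\ell+1$. Apply the implicit function theorem to $n-\ell+1$ of the equations
defining $\Lambda$. It shows that, on $\cT$, the point $x_2$ is a Lipschitz
function of $\nu$ and of $\ell-1$ of its own coordinates. By (a) and (b), an
element of $\cT$ is then a Lipschitz function of $(x_1,\nu)\in\Lambda$, these
$\ell-1$ coordinates, and the last $m-1$ columns of $\pi'$. The number of
parameters is
\begin{align*}
q+(\ell-1)+(m-1)(\ell-1)=D-1+\ell.
\end{align*}
Thus $C\rho^{-(D-1+\ell)}$ applications of Lemma~\ref{lem:wall} with $b=\rho$
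cover $\Pi(\cT)$ by $C\rho^{-\ell}\delta^{1-D}$ balls of radius $\delta$. Since
$\rho^{-\ell}\delta^{\ell/r}=\eps^{\ell/r}\to0$, we obtain
$\cH^{D-1+\ell/r}(\Pi(\cT))=0$.

\subsection{Tangencies of the second kind}
Here each of $x_1$ and $x_2$ by itself confines $\nu$ to a thin set, and we
exploit the fact that the two sets must meet. For an $\eta$-cube
$\beta\subset\R^q$, let $\mu_i(\beta)$ be the number of $\rho$-cubes $Q$ such
that some element of $\cT$ has $x_i\in Q$ and $\nu\in\beta$. We claim that
\begin{align}\label{eq:count}
\sum_\beta\mu_i(\beta)\leq C\rho^{-\ell}\eta^{1-m}\qquad(i=1,2).
\end{align}
Cover the relevant part of $\Lambda$ by $C\rho^{-q}$ coordinate cubes of side
$\rho$. The projection of each one to $X$ meets at most $C$ $\rho$-cubes. After
rescaling such a cube to unit size, $\gamma$ is within $C\eta$ of its Taylor
polynomial of degree $r-1$ in the $C^1$ norm. At the points coming from $\cT$,
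the rank of $d\gamma$ is at most $q-\ell=m-1$. There the differential of the
polynomial has all singular values at most $C\rho$, and all but the first $m-1$
at most $C\eta$. By Theorem~\ref{thm:yomdin}, the corresponding values of $\nu$
meet at most $C(\rho/\eta)^{m-1}$ cubes $\beta$. This proves \eqref{eq:count}.

Let $\lambda>0$. By \eqref{eq:count}, at most
$C\lambda^{-1}\rho^{-\ell}\eta^{1-m}$ cubes $\beta$ satisfy
$\mu_1(\beta)>\lambda$. For each of them, (a) shows that the corresponding $\pi$
are covered by $C\eta^{-m(\ell-1)}$ balls of radius $\eta$. In total, this part
of $\Pi(\cT)$ is covered by
\begin{align}\label{eq:heavy}
C\lambda^{-1}\rho^{-\ell}\eta^{1-D}\quad\text{balls of radius }\eta.
\end{align}

For the cubes with $\mu_1(\beta)\leq\lambda$, the number of triples
$(\beta,Q_1,Q_2)$ that occur is at most
$\lambda\sum_\beta\mu_2(\beta)\leq C\lambda\rho^{-\ell}\eta^{1-m}$. Fix a triple.
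Once the last $m-1$ columns of $\pi'$ are known to within $\eta$, its first
column is known to within $C\rho$ by (b). Hence, by (a), the corresponding $\pi$
are covered by $C\eta^{-(m-1)(\ell-1)}(\rho/\eta)^{\ell-1}$ balls of radius
$\eta$. Apply Lemma~\ref{lem:wall} to each of these balls. In total, this part
of $\Pi(\cT)$ is covered by
\begin{align}\label{eq:light}
C\lambda\rho^{-1}\delta^{1-D}\quad\text{balls of radius }\delta.
\end{align}

Set $\theta'=(\ell+1)/(2r-1)$. The sum of the $(D-1+\theta')$-th powers of the
radii in \eqref{eq:heavy} and \eqref{eq:light} is at most
\begin{align*}
C\bigl(\lambda^{-1}\rho^{-\ell}\eta^{\theta'}
+\lambda\rho^{-1}\delta^{\theta'}\bigr).
\end{align*}
The product of the two terms in parentheses is
$\rho^{-\ell-1}(\eta\delta)^{\theta'}=\eps^{2\theta'}$, so we can choose
$\lambda$ to make both equal to $\eps^{\theta'}$. Letting $\rho\to0$ gives
$\cH^{D-1+\theta'}(\Pi(\cT))=0$. By \eqref{eq:max}, the proof is complete.
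\qed

\section{Proof of Theorem~\ref{thm:main}~(2)}\label{sec:lower}

We prepare two functions. The first is of a classical type (see
\cite{Whitney35}, \cite[3.4.4]{Federer} and \cite{Moreira}). We include a
construction with the exact properties that we need.

\begin{lemma}\label{lem:flat}
For positive integers $N$ and $r$, there are a compact set $E\subset[0,1]^N$ and
a $C^r$ function $T:\R^N\to\R$ such that $dT=0$ on $E$, $T(E)\subset[0,1]$, and
the following hold. If $N\leq r$, then $T|_E$ is injective and
$\HD(T(E))\geq N/r$. If $N>r$, then $T(E)=[0,1]$.
\end{lemma}

\begin{proof}
Set $b_k=k+1$ and $\rho_k=\prod_{j=1}^k(2b_j)^{-1}$. Set $\tau_k=2^{-k}\rho_k^r$
if $N\leq r$, and $\tau_k=\prod_{j=1}^kb_j^{-N}$ if $N>r$. Choose bijections
$c_k:\{0,\dots,b_k-1\}^N\to\{0,\dots,b_k^N-1\}$. Let $E$ consist of the points
$x=\sum_{k\geq1}2\rho_ka_k$ with $a_k\in\{0,\dots,b_k-1\}^N$, and set
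$T(x)=\sum_{k\geq1}\tau_kc_k(a_k)$. If the digits of $x,y\in E$ first differ at
$k$, then
\begin{align*}
\|x-y\|\geq\rho_k,\qquad|T(x)-T(y)|\leq\tau_{k-1}=o(\rho_k^r).
\end{align*}
So Theorem~\ref{thm:whitney}, with constant $L_x$, extends $T$ as required. If
$N>r$, then clearly $T(E)=[0,1]$. If $N\leq r$, then
$\tau_{j-1}\geq4b_j^N\tau_j$ for all $j$, so $|T(x)-T(y)|\geq\tau_k/2$. For
independent uniform digits, an interval of length less than $\tau_k/2$ therefore
contains $T(x)$ with probability at most
$\prod_{j=1}^kb_j^{-N}=\tau_{k+1}^{N/r+o(1)}$. The mass distribution principle
gives $\HD(T(E))\geq N/r$.
\end{proof}

The second function produces the exponent $2/(2r-1)$.

\begin{lemma}\label{lem:bitangent}
For $r\geq2$, there is a $C^r$ function $\phi:\R\to\R$ such that the slopes of
the lines tangent to its graph at two distinct points form a set of Hausdorff
dimension at least $2/(2r-1)$.
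\end{lemma}

The lines will be indexed by binary sequences. The $k$-th digit turns the line
through an angle of order $\tau^k$ about one of its two points of contact, and
the two points take turns as the pivot. The pivot needs to move only by about
$\tau^{k/(r-1)}$, while the other point moves by about $\tau^{k/r}$.

\begin{proof}
Fix real numbers $R>r$ and $0<\lambda<1/2$, and set $\tau=\lambda^{R-1/2}<1/2$.
In this proof, constants depend only on $R$ and $\lambda$. Let $\Omega$ be the
set of binary sequences $\omega=(\omega_k)_{k\geq1}$, with
$\dist(\omega,\omega')=\tau^k$ if they first differ at $k$. It has Hausdorff
dimension $\log2/\log(1/\tau)$.

\emph{The points of contact.} For $i\in\{0,1\}$, set $u_i(k)=k/R$ if
$k\equiv i\pmod2$, and $u_i(k)=k/(R-1)$ otherwise. List the positive integers in
order of increasing $u_i$, breaking ties arbitrarily, and let $j_i(k)$ be the
position of $k$. Then $j_i(k)=(R-\frac12)u_i(k)+O(1)$, so
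$c_{i,k}=\lambda^{j_i(k)}$ is comparable to $\tau^{u_i(k)}$. For
$0<\eps<1/2$, set
\begin{align*}
x_i(\omega)=i+\eps\sum_kc_{i,k}\omega_k\in[i,i+\eps],\qquad
S_i(\omega)=\sum_{k\equiv i\ (\mathrm{mod}\ 2)}\tau^k\omega_k.
\end{align*}
For $\omega\neq\omega'$, let $\rho_i=\max\{c_{i,k}\mid\omega_k\neq\omega'_k\}$.
Since $\lambda<1/2$ and $(R-1)u_i(k)\leq k\leq Ru_i(k)$, with equality on the
right when $k\equiv i$, we have
\begin{gather}
|x_i(\omega')-x_i(\omega)|\geq C^{-1}\eps\rho_i,\qquad
|S_i(\omega')-S_i(\omega)|\leq C\rho_i^R,\label{eq:sep}\\
C^{-1}\rho_i^R\leq\dist(\omega,\omega')\leq C\rho_i^{R-1}.\label{eq:dist}
\end{gather}

\emph{Integrating a slope.} Let $\mathcal B$ be the Banach space of Lipschitz
functions $t:\Omega\to\R$ vanishing at the zero sequence, with norm $\Lip(t)$.
Let $\omega^{i,k}$ be obtained from $\omega$ by replacing $\omega_j$ by $0$
whenever $c_{i,j}\leq c_{i,k}$. For $t\in\mathcal B$, set
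\begin{align*}
I_it(\omega)=\eps\sum_kc_{i,k}\omega_k\,t(\omega^{i,k}).
\end{align*}
Then
\begin{align}\label{eq:int}
\bigl|I_it(\omega')-I_it(\omega)-t(\omega)(x_i(\omega')-x_i(\omega))\bigr|
\leq C\eps\Lip(t)\rho_i^R.
\end{align}
Indeed, the expression inside the absolute value is
\begin{align*}
\eps\sum_kc_{i,k}\Bigl(\omega'_k\bigl(t((\omega')^{i,k})-t(\omega)\bigr)
-\omega_k\bigl(t(\omega^{i,k})-t(\omega)\bigr)\Bigr).
\end{align*}
The terms with $c_{i,k}>\rho_i$ vanish. In the other terms, both truncated
sequences agree with $\omega$ at all $j$ with $c_{i,j}>\rho_i$, so they are
within $C\rho_i^{R-1}$ of $\omega$ by \eqref{eq:dist}. The weights $c_{i,k}$ of
these terms sum to at most $2\rho_i$. This proves \eqref{eq:int}.

\emph{Choosing the slope.} Set $J_it=I_it-(x_i-i)t\in\mathcal B$. The difference
$J_it(\omega')-J_it(\omega)$ equals the expression in \eqref{eq:int} minus
$(x_i(\omega')-i)(t(\omega')-t(\omega))$. So $\Lip(J_it)\leq C\eps\Lip(t)$ by
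\eqref{eq:dist}. For small $\eps$, the equation
\begin{align}\label{eq:fixed}
t=S_1-S_0+J_1t-J_0t
\end{align}
therefore has a solution $t\in\mathcal B$ with $\Lip(t-S_1+S_0)\leq C\eps$. Since
$\tau<1/2$, the function $S_1-S_0$ is bi-Lipschitz onto its image. We fix $\eps$
so small that $t$ is bi-Lipschitz as well.

Set $h_i=S_i+I_it$. Equation \eqref{eq:fixed} says that $h_1-h_0=(x_1-x_0)t$.
Thus one affine function $L_\omega$ of slope $t(\omega)$ takes the value
$h_i(\omega)$ at $x_i(\omega)$ for both $i$. By
\eqref{eq:sep}--\eqref{eq:int},
\begin{align*}
|(L_\omega-L_{\omega'})(x_i(\omega'))|\leq C\rho_i^R,\qquad
|t(\omega)-t(\omega')|\leq C\rho_i^{R-1}.
\end{align*}
The mappings $x_0,x_1$ are injective and have disjoint compact images. As $R>r$,
Theorem~\ref{thm:whitney} and \eqref{eq:sep} give a $C^r$ function tangent to
every $L_\omega$ at both $x_0(\omega)$ and $x_1(\omega)$. We may take it to have
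compact support. The set $t(\Omega)$ of slopes has dimension
\begin{align*}
\frac{\log2}{(R-\frac12)\log(1/\lambda)}.
\end{align*}
Finally, take sequences $R\to r$ and $\lambda\to1/2$. Translate the resulting
functions so that their supports are disjoint and go to infinity, and let $\phi$
be their sum.
\end{proof}

We now construct $g$. By Theorem~\ref{thm:main}~(1), only the lower bound on
$\HD(\Sigma_2)$ and the statement on interior points are needed. We may assume
$m=n$, since extending $g$ independently of the other variables replaces
$\Sigma_2$ by $\Sigma_2\times\R^{(m-n)\ell}$.

\subsection{The case $\ell\leq n$}
Let $\xi$ be the first coordinate function on $\R^\ell$. We first find a $C^r$
function $\phi:\R^\ell\to\R$ and a set $S\subset\R$, with
$\HD(S)\geq\min\{1,\theta\}$ and with $S=[0,1]$ if $\theta>1$, such that:
\begin{enumerate}
\item[$(*)$] for all $t\in S$ and $u\in\xi^{-1}(1)$, the function $\phi-t\xi$ has
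two distinct critical points $y_1,y_2$ with the same value and with
$y_1-y_2\in\R u$.
\end{enumerate}
For $\ell=1$, this is Lemma~\ref{lem:bitangent}. For $\ell\geq2$, use
Lemma~\ref{lem:flat} with $N=\ell$. After a translation and a cut-off, we may
assume that $\xi>3$ on $E$ and that $T=0$ where $\xi\leq2$. Take a $C^\infty$
function $\chi$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$, and set
\begin{align*}
\phi=\tfrac12\chi(\xi)\xi^2+T\xi-\tfrac12T^2,\qquad S=T(E).
\end{align*}
Let $y_1\in E$ and $t=T(y_1)$. Then $y_1$ and all points of the hyperplane
$\xi=t$ are critical points of $\phi-t\xi$ with value $-t^2/2$. The line
$y_1+\R u$ meets this hyperplane, so $(*)$ holds.

For $(y,z)\in\R^\ell\times\R^{n-\ell}$, set
\begin{align*}
g(y,z)=\bigl(\phi(y)+\tfrac12\|z\|^2,0,\dots,0\bigr).
\end{align*}
Write $\pi(y,z)=By+B'z$ and
$B=\left(\begin{smallmatrix}b&b'\\c&M\end{smallmatrix}\right)$ with $b\in\R$. On
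the open set where $M$ is invertible, set
\begin{align*}
t=b'M^{-1}c-b,\qquad u=\begin{pmatrix}1\\-M^{-1}c\end{pmatrix},\qquad
w=(1,-b'M^{-1}).
\end{align*}
For $\ell=1$, this means $t=-b$ and $u=w=1$. We have $Bu=(-t,0,\dots,0)$ and
$wB=-t\xi$. If $t\in S$, take $y_1,y_2$ from $(*)$ and let $z$ be the transpose
of $-wB'$. Then $x_i=(y_i,z)$ and $w$ satisfy \eqref{eq:tangency}. Thus
$\Sigma_2$ contains every $\pi$ with $M$ invertible and $b'M^{-1}c-b\in S$. This
set has an interior point if $\theta>1$, and the slicing inequality gives the
required dimension.

\subsection{The case $n<\ell\leq2n$}\label{sec:high}
This construction works for all $r\geq1$. Use Lemma~\ref{lem:flat} with
$N=2n-\ell+1$, and set $k=n-N$. Write $x=(x',x'')\in\R^k\times\R^N$ and
$\R^\ell=\R^k\times\R^n\times\R$. Choose an open ball $U\supset\{0\}\times E$ and
a vector $v\in\R^n$ such that $U$ and $U-v$ have disjoint closures. Let $g$ be a
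$C^r$ mapping with
\begin{align*}
g(x)=(x',-v,T(x''))\ \text{ on }U,\qquad g=0\ \text{ on }U-v.
\end{align*}
Let $\pi=(A_1,A_2,A_3)$, with $(A_1,A_2)$ close to $(0,\mathrm{id})$, and set
$z=A_2^{-1}v$. Suppose that $-A_3z=T(x'')$ for some $x''\in E$. Then
\begin{align*}
x_1=(-A_1z,x'')\in U,\qquad x_2=x_1-z\in U-v,\qquad w=(0,-A_3A_2^{-1},1)
\end{align*}
satisfy \eqref{eq:tangency}. Thus $\Sigma_2$ contains all such $\pi$ with
$-A_3A_2^{-1}v\in T(E)$, and we conclude as before.
\qed

\section{Applications of the main theorem to normal crossings}\label{sec:appl}

We now allow all multiplicities, and consider
\begin{align*}
\Sigma=\bigcup_{d\geq2}\Sigma_d
=\{\pi\in\cL\mid F_\pi\text{ does not have normal crossings}\}.
\end{align*}
If $f$ is an embedding and everything is of class $C^\infty$, then $\Sigma$ is
Lebesgue null \cite{Mather,IchikiG}. The $C^r$ results of
\cite{IchikiT,IchikiM} cover the multiplicities $d\leq d_f$. The theorems below
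have no such restriction.

For a given $\pi$, set $W(x)=\{w\in(\R^\ell)^*\mid w\,dF_\pi(x)=0\}$. At a tuple
of distinct points $x_1,\dots,x_d$ with a common image, transversality fails
exactly when the sum of the $W(x_i)$ is not direct. Call such a tuple
\emph{minimal} if the sum is direct for every proper subtuple. Every
$\pi\in\Sigma$ has a minimal tuple. For a minimal tuple, in any non-trivial
relation
\begin{align}\label{eq:relation}
w_1+\dots+w_d=0,\qquad w_i\in W(x_i),
\end{align}
all the $w_i$ are non-zero, and hence any $d-1$ of them are linearly independent.
In particular, $d\leq\ell+1$. Thus $\Sigma=\Sigma_2$ if $\ell=1$, and
Theorem~\ref{thm:main} settles that case. For $2\leq\ell\leq n$, we have the
following.

\begin{theorem}\label{thm:nc}
Let $f$ be an injective immersion, $2\leq\ell\leq n$ and $r\geq3$. Then
\begin{align}\label{eq:nc}
\cH^s(\Sigma\setminus\Sigma_2)=0\qquad\text{for every }
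s\geq m\ell-1+\frac{\ell-1}{r-2}.
\end{align}
Consequently, the following hold.
\begin{enumerate}[\upshape(1)]
\item If $r\geq\ell+1$, then $F_\pi$ has normal crossings for almost every $\pi$.
\item If $r\geq2\ell$, then $\cH^s(\Sigma)=0$ for every $s\geq m\ell-1+\ell/r$,
and this exponent is optimal.
\end{enumerate}
\end{theorem}

\begin{remark}
For $2\leq\ell\leq n$, two points about multiplicities $d\geq3$ remain open. We
do not know whether (1) holds for $r=\ell$, or whether (2) holds for
$\ell<r<2\ell$.
\end{remark}

The next theorem covers $\ell>n$, and also shows what happens when $f$ is only an
injection.

\begin{theorem}\label{thm:inj}
Let $r\geq1$ and $\ell\leq2n$. Set $\kappa=(\ell+1)(n-\ell+1)$ if $\ell\leq n$,
and $\kappa=2n-\ell+1$ if $\ell>n$.
\begin{enumerate}[\upshape(1)]
\item If $f$ is injective, then $\cH^s(\Sigma)=0$ for every
$s\geq m\ell-1+\kappa/r$.
\item If $m\geq n+\ell+3$, then there are an $n$-manifold $X$, a $C^r$ injection
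$f$ and a $C^r$ mapping $g$ with $\HD(\Sigma)=m\ell-1+\min\{1,\kappa/r\}$. If
$\ell>n$, then $m\geq n$ suffices, and $f$ can be an embedding.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For $2\leq d\leq\ell+1$, define $h$ on $X^{(d)}\times\cL$ by
$h(x,\pi)=(F_\pi(x_i)-F_\pi(x_d))_{i<d}$. At a minimal tuple, the non-zero
covectors annihilating the image of $\partial h/\partial x$ correspond to the
non-trivial relations \eqref{eq:relation}. Composing such a covector with
$\partial h/\partial\pi$ gives
\begin{align*}
\sum_{i<d}w_i\otimes(f(x_i)-f(x_d))\in\cL^*.
\end{align*}
This is non-zero, since $w_1,\dots,w_{d-1}$ are independent and $f$ is injective.
Hence $dh$ is surjective, and $\ker dh$ does not project onto $\cL$. As
$\dim\ker dh=D+dn-(d-1)\ell\leq D-1+\kappa$, Lemma~\ref{lem:sard} applies.

(2) For $\ell>n$, use Section~\ref{sec:high}. Let $\ell\leq n$. As before, we may
assume $m=n+\ell+3$. Take $E$ and $T$ from Lemma~\ref{lem:flat} with
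$N=n-\ell+1$ and with $\max\{r,N\}$ in place of $r$. Let $\chi\geq0$ be a
$C^\infty$ function on $\R^N$ with zero set $E$, and let $e_0,\dots,e_\ell$ be
the standard basis of $\R^{\ell+1}$. On
$X=\{0,\dots,\ell\}\times\R^{\ell-1}\times\R^N$, set
\begin{align*}
f(i,x',x'')=\bigl(i,\ x',\ T(x'')e_i,\ \chi(x''),\ \chi(x'')x''\bigr)\in\R^m.
\end{align*}
This mapping is injective because $T|_E$ is, and its derivative in $x''$ vanishes
when $x''\in E$. Choose linear injections $M_i:\R^{\ell-1}\to\R^\ell$ whose
images are $\ell+1$ hyperplanes in general position, and a $C^\infty$ mapping $g$
with $g(f(i,x',x''))=M_ix'$.

Write $\pi=(b,B,v_0,\dots,v_\ell,*)$ according to the components of $f$, with $B$
small. There are covectors $w_i$, depending continuously on $B$ alone, such that
$w_i(M_i+B)=0$, $\sum w_i=0$, and any $\ell$ of them are independent. For
$x_i''\in E$, the mapping $F_\pi$ sends $\{i\}\times\R^{\ell-1}\times\{x_i''\}$
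onto the hyperplane
\begin{align*}
\{y\in\R^\ell\mid w_iy=i\,w_ib+T(x_i'')\,w_iv_i\},
\end{align*}
and $w_i\,dF_\pi=0$ there. These $\ell+1$ hyperplanes have a common point when
the right-hand sides sum to zero. Therefore $\pi\in\Sigma$ whenever
\begin{align}\label{eq:sumset}
-\Bigl(\sum_i i\,w_i\Bigr)b\in
\Bigl\{\sum_i(w_iv_i)\,t_i\Bigm|t_0,\dots,t_\ell\in T(E)\Bigr\}.
\end{align}
The compact set $T(E)^{\ell+1}$ has dimension at least
$(\ell+1)\HD(T(E))\geq\min\{1,\kappa/r\}$. By the Marstrand--Mattila theorem
\cite[Chapter~9]{Mattila}, almost every linear functional maps a compact set $K$
onto a set of dimension $\min\{1,\HD(K)\}$. So for each $B$ and almost every
$(v_0,\dots,v_\ell)$, the set in \eqref{eq:sumset} has dimension at least
$\min\{1,\kappa/r\}$. Since $\sum i\,w_i\neq0$, the slicing inequality, applied
along a suitable coordinate of $b$, completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:nc}}\label{sec:nc}

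Assertions (1) and (2) follow from \eqref{eq:nc} and Theorem~\ref{thm:main},
since $(\ell-1)/(r-2)\leq\ell/r$ for $r\geq2\ell$. To prove \eqref{eq:nc}, we
cover $\Sigma\setminus\Sigma_2$ by countably many sets to which
Lemma~\ref{lem:sard} applies with $e=\ell-1$ and $k\geq r-2$. We fix a countable
atlas of $X$ in which each coordinate mapping is $f$ followed by a linear
projection $\R^m\to\R^n$.

Set $\hat f=(f,1):X\to\R^{m+1}$ and $\cA=\cL(\R^{m+1},\R^\ell)$. For
$\alpha=(\pi,c)\in\cA$, write $F=g\circ f+\alpha\hat f=F_\pi+c$ and
$\Pi(\alpha)=\pi$. Identify $\cA^*$ with $(\R^\ell)^*\otimes\R^{m+1}$, and define
$\pr:\cA^*\to(\R^\ell)^*$ by $\pr(u\otimes y)=y_{m+1}u$. Its kernel is $\cL^*$.
Set
\begin{align*}
Z=\{(x,w,\alpha)\mid\|w\|=1,\ F(x)=0,\ w\,dF(x)=0\}.
\end{align*}
Since $f$ is an immersion, the last $\ell+n$ equations have independent
derivatives in $\alpha$. So $Z$ is a $C^{r-1}$ manifold of dimension
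$D+\ell-1$. A covector in $\cA^*$ annihilates the image of $T_{(x,w,\alpha)}Z$
exactly when it is a combination of the differentials of these equations whose
$x$- and $w$-components vanish. Such covectors are those of the form
\begin{align}\label{eq:annihilator}
u\otimes\hat f(x)+w\otimes d\hat f_x(v),
\end{align}
where $u\in(\R^\ell)^*$ and $v\in\R^n$ satisfy, at $x$,
\begin{align}\label{eq:uv}
dF\,v=0,\qquad u\,dF+w\,d^2F(v,\cdot)=0.
\end{align}

Let $\pi\in\Sigma\setminus\Sigma_2$. Take a minimal tuple $x_1,\dots,x_d$, for
which $d\geq3$, and choose $c$ so that $F(x_i)=0$. Rescale the $w_i$ in
\eqref{eq:relation} to unit length. They are linearly dependent but pairwise
independent. Set $p_i=\hat f(x_i)$ and $z_i=(x_i,w_i,\alpha)\in Z$, and let $K_i$
be the space of covectors \eqref{eq:annihilator} at $z_i$. It contains
$w_i\otimes p_i$.

\subsection{The case where $K_i\cap K_j=0$ for all $i\neq j$}
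For a non-empty $I\subset\{1,\dots,d\}$, set
\begin{align*}
K_I=\sum_{i\in I}K_i,\qquad\delta_I=\sum_{i\in I}\dim K_i-\dim K_I.
\end{align*}
On $Z^I$, consider the $(|I|-1)(D+\ell)$ equations saying that all the
$\alpha$-components agree. At $(z_i)_{i\in I}$, their differential has a cokernel
of dimension $\delta_I$. Its kernel therefore has dimension
$D+\ell-|I|+\delta_I$, and the image of this kernel in $\cA$ is annihilated by
$K_I$. Call $I$ \emph{critical} if $K_I\cap\cL^*\neq0$. By Lemma~\ref{lem:sard},
it suffices to find a critical $I$ with
\begin{align}\label{eq:goal}
|I|-\delta_I\geq2.
\end{align}

The following linear algebra takes the place of the modularity argument in
\cite{Mather}. Choose a linear functional $\psi$ on $\R^{m+1}$ with distinct
values $\psi_i=\psi(p_i)$, and set $\pr_\psi(u\otimes y)=\psi(y)u$. Suppose that
$I$ is not critical. Then $\pr$ is injective on $K_I$, so we can define
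$A=\pr_\psi\circ(\pr|_{K_I})^{-1}$ on $\pr K_I$. By \eqref{eq:annihilator},
\begin{align*}
(A-\psi_i)(\pr K_i)\subset\R w_i,\qquad(A-\psi_i)w_i=0\qquad(i\in I).
\end{align*}
Thus $A$ is an endomorphism of $\pr K_I$, and $\pr K_i$ lies in its generalized
eigenspace for $\psi_i$. It follows that $\delta_I=0$, that the $w_i$ $(i\in I)$
are independent, and that $A-\psi_j$ is injective for $j\notin I$. For such $j$,
\eqref{eq:annihilator} also gives $(A-\psi_j)\pr(K_j\cap K_I)\subset\R w_j$.
Hence
\begin{align}\label{eq:delta}
\delta_{I\cup\{j\}}=\dim(K_j\cap K_I)\leq1.
\end{align}

Since $w_1,\dots,w_d$ are dependent, $\{1,\dots,d\}$ is critical. If some pair is
critical, it satisfies \eqref{eq:goal} by the assumption of this case. Otherwise,
a smallest critical set has at least three elements, and it satisfies
\eqref{eq:goal} by \eqref{eq:delta}.

\subsection{The case where $K_i\cap K_j\neq0$ for some $i\neq j$}
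Say that $0\neq\zeta\in K_1\cap K_2$. Write
$\zeta=u_0\otimes p_i+w_i\otimes d\hat f(v_i)$ for $i=1,2$ as in
\eqref{eq:annihilator}, where $u_0=\pr\zeta$. Comparing the two expressions, we
find $a_1,a_2\in\R$ such that
\begin{align*}
u_0=a_1w_1+a_2w_2,\qquad d\hat f(v_1)=a_1(p_2-p_1),\qquad
d\hat f(v_2)=a_2(p_1-p_2).
\end{align*}
If $a_1=0$, then $v_1=0$, and \eqref{eq:uv} gives
$a_2w_2\in W(x_1)\cap W(x_2)=0$, which contradicts $\zeta\neq0$. So $a_1\neq0$,
and likewise $a_2\neq0$. We scale $\zeta$ so that $\|v_1\|=1$. Note that
\begin{align}\label{eq:omega}
\omega=\zeta-a_1w_1\otimes p_1-a_2w_2\otimes p_2
=(a_1w_1-a_2w_2)\otimes(p_2-p_1)
\end{align}
is a non-zero element of $\cL^*$.

Over a chart containing $x_1$, let $Y$ be the set of $(x,w,\alpha,u,v)$ that
satisfy \eqref{eq:uv} and
\begin{align*}
(x,w,\alpha)\in Z,\qquad u\perp w,\qquad\|v\|=1,\qquad u\,dF(x)\neq0.
\end{align*}
It contains $y_0=(z_1,u_1,v_1)$, where $u_1$ is the component of $u_0$ orthogonal
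to $w_1$. Indeed, $u_1\,dF(x_1)=a_2w_2\,dF(x_1)\neq0$.

We claim that $Y$ is a $C^{r-2}$ manifold of dimension $D+\ell-2$. The conditions
$\|w\|=\|v\|=1$ and $u\perp w$ define a manifold of dimension $D+2n+3\ell-3$.
Near a point of $Y$, the set $Y$ is cut out of it by $2n+2\ell-1$ equations,
since one component of $dF\,v=0$ follows from $w\,dF=0$. A linear combination of
these equations has the form
\begin{align*}
\lambda F+w\,dF\,b+\mu\,dF\,v+u\,dF\,b'+w\,d^2F(v,b'),
\end{align*}
where $\lambda,b,\mu,b'$ are constant and $\mu\perp w$ at the given point.
Suppose that its differential vanishes there. The derivative in $\alpha$ gives
\begin{align*}
\lambda\otimes\hat f+w\otimes\bigl(d\hat f(b)+d^2\hat f(v,b')\bigr)
+\mu\otimes d\hat f(v)+u\otimes d\hat f(b')=0.
\end{align*}
Applying $\pr$ shows that $\lambda=0$. The part orthogonal to $w$ then shows that
$b'=tv$ and $\mu=-tu$ for some $t\in\R$. By \eqref{eq:uv}, the derivative in $v$
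along $\dot v\perp v$ is $-2t\,u\,dF\,\dot v$. As $u\,dF$ is non-zero and
vanishes on $v$, we get $t=0$, and then $b=0$. This proves the claim.

Finally, we recover $x_2$ and $w_2$ from $y_0$ and one more parameter. Let
$P\circ f$ be the coordinate mapping of a chart containing $x_2$. Since
$w_1\notin W(x_2)$, there is an index $j$ with $w_1\,\partial_jF(x_2)\neq0$ in
this chart. For $(x,w,\alpha,u,v)\in Y$ and $t\in\R$, set
\begin{align*}
\tilde x=P\bigl(f(x)+t\,df_x(v)\bigr),\qquad
\tilde w=u-\frac{u\,\partial_jF(\tilde x)}{w\,\partial_jF(\tilde x)}\,w,\qquad
h=\tilde w\,F(\tilde x),
\end{align*}
where $\tilde x$ is regarded as a point of that chart. This defines a $C^{r-2}$
function $h$ on an open subset of $Y\times\R$. At $(y_0,1/a_1)$, we have
$\tilde x=x_2$ and $\tilde w=a_2w_2$. Since $F(x_2)=0$ and $w_2\,dF(x_2)=0$, the
function $h$ vanishes there, and $dh$ is the pull-back of $a_2w_2\otimes p_2$.
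The elements of $K_1$ pull back to zero, so \eqref{eq:omega} gives
\begin{align*}
dh=-\omega\circ d\Pi\qquad\text{at }(y_0,1/a_1).
\end{align*}
If this covector is zero, then $\pi$ is a critical value of $\Pi:Y\to\cL$, and
Lemma~\ref{lem:sard} applies to $Y$ and the zero function. Otherwise, $\ker dh$
has dimension $D+\ell-2$ and its image in $\cL$ is annihilated by $\omega$, so
Lemma~\ref{lem:sard} applies to $h$. The manifold $Y$ and the function $h$ depend
only on two charts and the index $j$, so only countably many of them occur. This
proves \eqref{eq:nc}.
\qed

\end{document}
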